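\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{{\bf x}}
\newcommand{\one}{{\bf 1}}
\newcommand{\hatT}{\widehat{T}}
\newcommand{\tilT}{\widetilde{T}}
\newcommand{\hatU}{\widehat{U}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Xtr}{X_{\text{tr}}}
\newcommand{\Xval}{X_{\text{val}}}
\newcommand{\ytr}{y_{\text{tr}}}
\newcommand{\Ctr}{\widehat{\Sigma}_{\text{tr}}}
\newcommand{\Cval}{\widehat{\Sigma}_{\text{val}}}
\newcommand{\errval}{\mathrm{e}_{\mathrm{val}}}
\newcommand{\errgen}{\mathrm{e}_{\mathrm{gen}}}
\newcommand{\errcv}{\mathrm{e}_{\mathrm{Kcv}}}
\newcommand{\errloo}{\mathrm{e}_{\mathrm{loo}}}
\newcommand{\bias}{\mathrm{bias}}
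\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On the amount of unsupervised preprocessing\\ that cross-validation can tolerate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data sets are often transformed as a whole, without the use of labels, before they are split for cross-validation.
This is known to bias the estimated error, although the damage is usually much smaller than when labels are used.
The standard information bounds make no distinction between the two cases.
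In both, they require the description length $d$ of the fitted transformation to be small compared with the sample size $N$.

We show that the two cases differ, and determine by how much.
Suppose that the covariates have Gaussian-type concentration, that the regression function is random and spread over $s\le N$ directions, and that the learner is odd and Lipschitz in the responses.
Then the worst-case bias of $K$-fold cross-validation has exact order $\sqrt{d/(Ns)}$ after unsupervised preprocessing, against $\sqrt{d/N}$ after supervised preprocessing.
For dense high-dimensional signals, the tolerance thus rises from order $N$ to order $N^2$ bits.
The algorithm that fits the transformation is arbitrary and need not be stable or consistent.
For penalized least squares, the same threshold governs leave-one-out cross-validation, and model selection below it is asymptotically optimal.
\end{abstract}

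\section{Introduction}\label{sec:intro}

Cross-validation estimates the risk of a predictor by testing it on observations that took no part in its construction.
This separation is lost when a transformation $\hatT$ of the covariates is fitted to all $N$ observations before the split.
If $\hatT$ is \emph{supervised}, meaning that it depends on the responses, the estimate can be badly wrong \citep{AM02}.
If it is \emph{unsupervised}, textbook advice holds that it gives the predictors no unfair advantage \citep[p.~246]{HTF09}.

\citet{MR22} showed that this advice cannot be taken literally.
Variance-based feature selection, grouping of rare categories and rescaling all bias the validation error, and an unrestricted unsupervised transformation can keep the bias away from zero at every sample size.
Their work leaves open whether the absence of labels gives any general protection, and if so, how much.

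In this paper we answer that question.
Let $\hatT$ be chosen, by any unsupervised rule, from a set of $e^d$ Lipschitz maps.
As in the regression examples of Moscovich and Rosset, let the coefficient vector be random, and write $s\le N$ for the number of directions over which it is spread.
For a fixed number of folds and a broad class of learners, we obtain the following picture, with matching upper and lower bounds.
\begin{center}
\begin{tabular}{lcc}
\hline
Preprocessing & Worst-case bias & Vanishes if and only if\\
\hline
Supervised & $\sqrt{d/N}$ & $d=o(N)$\\
Unsupervised & $\sqrt{d/(Ns)}$ & $d=o(Ns)$\\
\hline
\end{tabular}
\end{center}
Withholding the labels multiplies by $s$ the amount of preprocessing that can be tolerated.
The textbook intuition is therefore correct up to a definite threshold, and false beyond it.

Sections~\ref{sec:notation} and~\ref{sec:stable} describe the model and the learners.
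Section~\ref{sec:main} contains the main bound and an example that attains it.
Section~\ref{sec:additional} treats leave-one-out cross-validation, real-valued parameters, class labels, fixed coefficients and discrete covariates.
Section~\ref{sec:selection} concerns model selection, and Section~\ref{sec:limits} examines the assumptions.

\subsection{Motivation}

Consider a problem whose number of features $p$ is proportional to $N$, with a signal shared among many of them, so that $s$ is also of order $N$.
Selecting a subset of the features may cost $d=p\log 2$, and clustering them may cost $d=p\log p$.
Running PCA inside groups of $b$ features fits about $pb$ parameters.
A bound of order $\sqrt{d/N}$ says nothing about these procedures.
Nor need they converge to a population counterpart: when variances or correlations are nearly tied, their output is largely decided by sampling noise.

Our results show that for penalized least squares all of them are asymptotically harmless, provided that $b=o(p)$.
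The same is true of every unsupervised linear contraction with $o(p^2)$ nonzero entries.
With a number of entries proportional to $p^2$, the bias may persist.

\subsection{Why the absence of labels helps}

Suppose that there are $m$ validation points.
Since $\hatT$ takes only $e^d$ values, these points can be made independent of $\hatT$ by moving each of them a squared distance of about $d/m$.
This distance may be very large.
However, a displacement matters only through its inner products with the true and the fitted coefficient vectors.
A supervised procedure can align the displacement with these vectors.
An unsupervised one is determined before they are revealed, and each has a second moment of order $1/s$ along any direction chosen in advance.
The squared change in a residual is therefore only of order $d/(ms)$.

\subsection{Related works}

The closest work is that of \citet{MR22}, whose framework and definition of the bias we adopt.
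Their general guarantees require either a uniformly consistent transformation or a pipeline that is uniformly stable as a whole.
The size of the effect has been measured on microarray data by \citet{Hor15}.
On about two thousand tabular data sets, \citet{Roth26} found negligible effects for label-free steps and sizeable ones for label-based selection.

Bounds of order $\sqrt{d/N}$ are standard in adaptive data analysis \citep{XR17,RZ20}, where transport couplings have also been used \citep{LJ18}.
Two earlier results have an additional factor in the denominator.
\citet{FFH19} show that prior uncertainty over many classes slows down overfitting to a reused test set.
In multitask learning, the cost of a shared representation is divided among tasks that each bring their own sample \citep{Bax00,MPR16}.
Our setting has one task, one sample and a scalar response, and the factor $s$ is lost if the transformation sees the labels.

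In high dimensions, \citet{Zou24} proved the consistency of leave-one-out cross-validation for nonsmooth penalties with independent observations.
Preprocessing destroys this independence, which is the difficulty addressed in Section~\ref{sec:loo}.
The probabilistic inequalities that we use are classical and are listed in the appendix.

\section{Notation and definitions}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.
Maps are applied to matrices row by row.
The positive constants $c$ and $C$ are absolute unless stated otherwise.
The covariates form a matrix $X\in\R^{N\times p}$, which is split into $n$ training rows $\Xtr$ and $m=N-n\le n$ validation rows $\Xval$.

\subsection{The model}\label{sec:model}

\paragraph{Sampling distribution:}
The rows of $X$ are drawn independently from a centered law $\mu$ that satisfies Talagrand's transport inequality,
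\begin{align}\label{eq:T2}
  W_2^2(\nu,\mu)\le 2\,\mathrm{KL}(\nu\,\|\,\mu)\qquad\text{for every law }\nu,
\end{align}
where $W_2$ is the quadratic Wasserstein distance.
This holds for $\mathcal N(0,\Sigma)$ whenever $\|\Sigma\|\le1$ \citep{Tal96}, and more generally under a log-Sobolev inequality with constant one \citep{OV00}.
We call a map $F$ from $\R^p$ to a Euclidean space \emph{regular} if it is $1$-Lipschitz and $\|\E F(\x)\|\le1$.
Every linear contraction is regular.

Fix a regular map $\Phi$ and a noise level $0\le\sigma\le1$. The responses are
\begin{align}\label{eq:model}
  y_i=\beta^T\Phi(\x_i)+\sigma\epsilon_i,\qquad
  \beta\sim\mathcal N(0,\Gamma),\qquad \tr\Gamma\le1,\qquad \|\Gamma\|\le 1/s,
\end{align}
where $1\le s\le N$, $\epsilon\sim\mathcal N(0,I_N)$, and $X,\beta,\epsilon$ are independent.
The linear model is the case $\Phi(\x)=\x$.
For $\Gamma=I/p$ we may take $s=\min(p,N)$, and for $k$ nonzero coefficients of variance $1/k$ we may take $s=\min(k,N)$.
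Given $\beta$, the observations are i.i.d.\ from a law that we denote by $\mathcal D_\beta$.

\paragraph{Preprocessing:}
Let $\cT$ be a fixed finite set of at least two regular maps and let $d=\log|\cT|$.
The transformation $\hatT\in\cT$ is an arbitrary measurable function of the entire matrix $X$.
Both the set and the rule may be designed with knowledge of $\mu$, $\Phi$, $\Gamma$, the learner and the split.

\paragraph{Predictor:}
The learner receives $Z=\hatT(\Xtr)$ and the training responses $\ytr$, and returns a vector $\hth=\hth(Z,\ytr)$.
The prediction at $\x$ is $\hth^T\hatT(\x)$.
The dimension of $\hatT(\x)$ is unrestricted, so a fixed nonlinear feature expansion may be included in $\hatT$.

\subsection{Errors and bias}

Let $R(T,\theta)=\E_{(\x,y)\sim\mathcal D_\beta}\{y-\theta^TT(\x)\}^2$. We define
\begin{align}
  \errval=\frac1m\sum_{i=n+1}^{N}\{y_i-\hth^T\hatT(\x_i)\}^2,\qquad
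  \errgen=R(\hatT,\hth),\qquad
  \bias=\E(\errval-\errgen).
\end{align}
In $K$-fold cross-validation, $m=N/K$ and one transformation $\hatT$ serves all the folds.
The estimate $\errcv$ is the average of $\errval$ over the folds, and its target is the corresponding average of $\errgen$.
Bounds on $|\bias|$ and $\E|\errval-\errgen|$ that hold for every split thus hold for $K$-fold cross-validation too.

\section{Basic properties of the learners}\label{sec:stable}

Our condition on the learner concerns only its dependence on the responses.
Its dependence on the design may be discontinuous.

\begin{definition}
A learner is \emph{$L$-stable at $Z$} if the map $y\mapsto\hth(Z,y)$ is odd and $(L/\sqrt n)$-Lipschitz.
It is \emph{$L$-stable} if this holds at every $Z$.
\end{definition}

The main example is penalized least squares,
\begin{align}\label{eq:pls}
  \hth(Z,y)=\argmin_\theta\ \tfrac12\|y-Z\theta\|^2+N\big\{\tfrac\lambda2\|\theta\|^2+h(\theta)\big\},
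\end{align}
where $\lambda>0$ and $h$ is a finite, convex and even function.
This includes ridge regression and the elastic net, as well as group and fused penalties with a ridge term.
We keep the multiplier $N$ unchanged when observations are left out.

\begin{proposition}\label{prop:stable}
\begin{enumerate}
\item[(a)] The learner \eqref{eq:pls} is $L$-stable with $L=1/(2\sqrt\lambda)$. Its coefficients are $(4N\lambda)^{-1/2}$-Lipschitz in $y$, and its residual vector $r=y-Z\hth$ is odd and $1$-Lipschitz in $y$.
\item[(b)] Minimum-norm least squares, $\hth=Z^+y$, is stable at $Z$ with $L=\sqrt n\,\|Z^+\|$.
\item[(c)] For $y\in\{\pm1\}^n$, replace the squared loss in \eqref{eq:pls} by $\sum_i\phi(y_iz_i^T\theta)$, where $\phi$ is convex and $1$-Lipschitz, as in logistic regression and support vector machines. On $\{\pm1\}^n$, this learner is stable at $Z$ with $L=\|Z\|/(\lambda\sqrt N)$.
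\end{enumerate}
\end{proposition}

\begin{proof}
Part (b) is immediate. In (a) and (c), oddness follows from the symmetry of the objective and the uniqueness of its minimizer.
In (a), the optimality condition is $Z^Tr\in N\{\lambda\hth+\partial h(\hth)\}$.
Since $\partial h$ is monotone, a change $\Delta y$ in the responses produces a change $\Delta\theta$ with
\begin{align}\label{eq:mono}
  \|Z\Delta\theta\|^2+N\lambda\|\Delta\theta\|^2\le\langle\Delta y,Z\Delta\theta\rangle .
\end{align}
This gives $N\lambda\|\Delta\theta\|^2\le\|\Delta y\|^2/4$ and $\|\Delta y-Z\Delta\theta\|\le\|\Delta y\|$.
In (c), flipping $k$ labels changes the objective by a function of $\theta$ with Lipschitz constant at most $2\sqrt k\|Z\|=\|Z\|\|\Delta y\|$.
Strong convexity then gives $N\lambda\|\Delta\theta\|\le\|Z\|\|\Delta y\|$.
\end{proof}

\section{Main result: the exact order of the worst-case bias}\label{sec:main}

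\subsection{The upper bound}

We show that the responses and predictions on the validation set are close to those on a second set, which had no influence on the pipeline.
Throughout, we write
\[
  \delta=\sqrt{\frac{d}{ms}} .
\]

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, let $\cE$ be the event that the learner is $L$-stable at $\hatT(\Xtr)$.
On an extension of the probability space there are observations $(\x_i',y_i')$, $n<i\le N$, with the following properties.
\begin{enumerate}
\item[(a)] Given $\beta$, they are i.i.d.\ from $\mathcal D_\beta$, and independent of the pair formed by $\hatT$ and the training set.
\item[(b)] The discrepancy
\[
 \Delta^2=\frac1m\sum_{i=n+1}^N\Big[(y_i-y_i')^2+\big\{\hth^T\hatT(\x_i)-\hth^T\hatT(\x_i')\big\}^2\Big]
\]
satisfies
\begin{align}\label{eq:main}
  \E\big(\Delta^2\one_\cE\big)\le C(1+L^2)\,\delta^2 .
\end{align}
\end{enumerate}
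\end{theorem}

\begin{corollary}\label{cor:bias}
If the learner is $L$-stable and $d\le ms$, then
\begin{align}\label{eq:bias}
  |\bias|\le C(1+L^2)\sqrt{\frac{d}{ms}},\qquad
  \E|\errval-\errgen|\le C(1+L^2)\bigg(\sqrt{\frac{d}{ms}}+\frac1{\sqrt m}\bigg).
\end{align}
\end{corollary}

These results, and the later ones that are stated without proof, are proved in the appendix.
Note that the bounds involve neither $p$ nor the dimension of the transformed data.

\begin{remark}[other losses]
Theorem~\ref{thm:main} compares individual responses and predictions.
For an $L$-stable learner it therefore also bounds by $C(1+L)\delta$ the bias under any loss that is $1$-Lipschitz in its two arguments.
\end{remark}

\begin{remark}[exceptional coefficients]\label{rem:exceptional}
For each $t>0$, inequality \eqref{eq:main} holds conditionally on $\beta$, with an additional factor $(1+t)^2$, for all $\beta$ outside a set of probability $e^{-t^2/2}$.
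For fixed $L$ and small $\delta$, the coefficient vectors for which a given pipeline has a discrepancy of constant order thus have probability exponentially small in $ms/d$.
\end{remark}

\begin{remark}[supervised preprocessing]\label{rem:supervised}
Fix $T\in\cT$ and an $L$-stable learner, and condition on $\beta$ and the training set.
The validation losses are then i.i.d.\ and subexponential with scale $C(1+\|\beta\|^2+L^2\|\ytr\|^2/n)$.
Bernstein's inequality and a union bound over $\cT$ give the classical estimate $|\bias|\le C(1+L^2)\sqrt{d/m}$ for $d\le m$, even if $\hatT$ depends on the responses.
\end{remark}

\subsection{A matching example: aligning two groups of features}\label{sec:example}

The following pipeline rotates one group of features to agree with another, as in Procrustes alignment, and then merges the two.

\paragraph{Sampling distribution:}
Let $\x=(a,b)\sim\mathcal N(0,I_{s+q})$, with $a\in\R^s$ and $b\in\R^q$.
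The response is $y=\beta^Ta+\sigma\epsilon$, where $\beta\sim\mathcal N(0,I_s/s)$.

\paragraph{Preprocessing:}
Let $\cU$ be a list of $e^d$ matrices of size $s\times q$ with orthonormal rows, and let $T_U(\x)=(a+Ub)/\sqrt2$.
We consider two rules for choosing $U$,
\begin{align}\label{eq:rules}
  \hatU_{\rm unsup}=\argmax_{U\in\cU}\sum_{i=1}^N a_i^TUb_i,\qquad
  \hatU_{\rm sup}=\argmax_{U\in\cU}\sum_{i=1}^N y_i\,\hat\beta^TUb_i ,
\end{align}
where $\hat\beta$ is the least squares fit of $y$ on $a$ in the full sample.
Ties are broken by the order of the list.

\paragraph{Predictor:}
Ridge regression, $\hth=(Z^TZ+nI)^{-1}Z^T\ytr$, which is $\tfrac12$-stable.

\begin{theorem}\label{thm:lower}
For every $K\ge2$ there is $c=c(K)>0$ with the following property.
Let $m=N/K$, and let $1\le s\le cN$ and $e^d\ge2$ be integers.
\begin{enumerate}
\item[(a)] If $d\le cNs$, there are $q\le N-s$ and $\cU$ for which the unsupervised rule has $\bias\le-c\sqrt{d/(Ns)}$, for every $0\le\sigma\le1$.
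\item[(b)] If $d\le cN$ and $\sigma=0$, there are $q\le N-s$ and $\cU$ for which the supervised rule has $\bias\le-c\sqrt{d/N}$.
\end{enumerate}
\end{theorem}

Together with Corollary~\ref{cor:bias} and Remark~\ref{rem:supervised}, this establishes the table of Section~\ref{sec:intro} for fixed $K$, fixed $L\ge\frac12$ and all integers $s\le cN$.
The two rates are exact up to $d=cNs$ and $d=cN$ respectively.
Beyond these values the worst-case bias stays bounded away from zero, since it is nondecreasing in $d$.
The bias in this example is optimistic, so the unsupervised step does give the predictor an unfair advantage.

\section{Additional settings}\label{sec:additional}

\subsection{Leave-one-out cross-validation and real-valued parameters}\label{sec:loo}

Theorem~\ref{thm:main} is weak for small $m$, since it allows all the information in $\hatT$ to concern one small fold.
For penalized least squares we can avoid this loss by treating the folds together.
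We can also allow $\hatT$ to range over an infinite set.

Assume that $p\le\gamma N$ and that $\cT$ consists of linear contractions.
Let $\hatT$ be a linear contraction, computed from $X$, that lies within distance $\eta$ of $\cT$ in operator norm. Put
\[
  \omega=\sqrt{\frac{d}{Ns}}+\eta .
\]
In this setting $\hth$ denotes the fit \eqref{eq:pls} on all $N$ observations, and $\hth^F$ denotes the fit without the fold $F$.
Thus $R(\hatT,\hth)$ is the risk of the final model. We write $\errloo$ for $\errcv$ with $K=N$.

\begin{theorem}\label{thm:loo}
Fix $\gamma$, $\lambda$ and $\sigma$. All other ingredients, including the penalty $h$, may vary with $N$.
\begin{enumerate}
\item[(a)] If $K$ is fixed and $\omega\to0$, then $\errcv-K^{-1}\sum_FR(\hatT,\hth^F)\to0$ in probability.
\item[(b)] If $\sigma>0$ and $\omega\to0$, then $\errloo-R(\hatT,\hth)\to0$ in probability.
\item[(c)] For ridge regression ($h=0$) and $\omega\le1$, the bias of $K$-fold cross-validation is at most $C(\gamma,\lambda)\,\omega$ in absolute value, uniformly over $2\le K\le N$.
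\end{enumerate}
\end{theorem}

For example, suppose that $p$ and $s$ are proportional to $N$, and that $\hatT$ is a $p\times p$ contraction with at most $k$ nonzero entries.
Counting supports and covering a $k$-dimensional unit ball for each gives $d\le k\log(ep^2/k)+k\log(3/\eta)$.
With $\eta=k/p^2$, we see that $\omega\to0$ whenever $k=o(p^2)$.
The uniformity in part (c) agrees with the observation of \citet{MR22} that two-fold and leave-one-out cross-validation have biases of similar size.

The threshold in part (b) cannot be raised.

\begin{proposition}\label{prop:loolower}
There is $c>0$ such that the following holds for all large $N$ and all integers $1\le s\le cN$.
In the example of Section~\ref{sec:example}, use the unsupervised rule and the learner \eqref{eq:pls} with $\lambda=1$ and $h=0$.
Then there are $q\le N-s$ and $\cU$ with $d\le cNs$ for which $\E\{\errloo-R(\hatT,\hth)\}\le-c$, for every $0\le\sigma\le1$.
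\end{proposition}

\subsection{Class labels, fixed coefficients and discrete covariates}

For linear transformations, each distributional assumption can be relaxed at the price of a slower rate.

\begin{proposition}\label{prop:ext}
Let $\Phi(\x)=\x$, let $\cT$ consist of linear contractions, and assume that $p\le\gamma m$ and $\delta\le1$.
Theorem~\ref{thm:main} remains true under any one of the following changes, with $C$ depending on $\gamma$, and in (a) also on $\sigma$.
\begin{enumerate}
\item[(a)] The responses are labels $y=\sign(\beta^T\x+\sigma\epsilon)$ with $\sigma>0$, and stability is required only on $\{\pm1\}^n$. In \eqref{eq:main}, $\delta^2$ is replaced by $\delta^{2/3}$.
\item[(b)] The coefficients are $\beta_j=\pm\bar\beta_j$ with independent uniform signs, where $\|\bar\beta\|\le1$ and $\max_j\bar\beta_j^2\le1/s$. Again $\delta^2$ is replaced by $\delta^{2/3}$.
\item[(c)] Instead of \eqref{eq:T2}, we have $\x=\Sigma^{1/2}u$, where $\|\Sigma\|\le1$ and $u$ has independent centered coordinates in $[-1,1]$. Here $\delta^2$ is replaced by $(p/s)\sqrt{d/(mp)}$.
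\end{enumerate}
\end{proposition}

In (a) and (b) the bound still vanishes when $d=o(ms)$, and so it does in (c) if $s$ is proportional to $p$.

\begin{remark}[a guarantee without a prior]
Suppose that flipping the sign of any feature preserves $\mu$ and flips the corresponding coordinate of $\hatT^T\hth$.
This is the case for independent Gaussian features that are selected by any function of their empirical variances and absolute correlations, and then passed to the elastic net.
The law of $(\errval,\errgen)$ is then the same for all sign patterns of $\beta$.
Part (b) and the proof of Corollary~\ref{cor:bias} give, for an $L$-stable learner,
\[
  \E|\errval-\errgen|\le C(1+L^2)\big(\delta^{1/3}+m^{-1/2}\big)
\]
for \emph{every} fixed $\beta$ with $\|\beta\|\le1$ and $\max_j\beta_j^2\le1/s$.
\end{remark}

\section{Impact on model selection}\label{sec:selection}

\citet{MR22} asked whether preprocessing before the split harms model selection, and found a small penalty in simulations.
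Below the threshold, this penalty vanishes asymptotically.

\begin{corollary}
Consider a fixed number of pipelines, each satisfying the conditions of Theorem~\ref{thm:loo}(b).
They may differ in both their preprocessing and their penalty.
Let $R_j$ be the risk of pipeline $j$ when fitted on all the data, and let $\hat\jmath$ minimize the leave-one-out error computed after preprocessing the entire data set.
Then $R_{\hat\jmath}-\min_jR_j\to0$ in probability.
\end{corollary}

\begin{proof}
The difference is nonnegative and at most $2\max_j|\errloo^{(j)}-R_j|$.
\end{proof}

The same argument applies to $K$-fold cross-validation and its target, using Corollary~\ref{cor:bias}.

At the threshold, cross-validation can rank pipelines incorrectly.
Take the pipeline of Theorem~\ref{thm:lower}(a), with $\sigma=0$ and the largest permitted $d$.
The proof of that theorem shows that $0\le\E\,\errval<\E\,\errgen<1$, with a gap between the two expectations that is bounded away from zero.
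Compare it with ridge regression on $a$ alone, which involves no fitted transformation and has an unbiased validation error.
As its penalty varies, the expected risk of this competitor takes every value in $(0,1)$, so we can place it midway between $\E\,\errval$ and $\E\,\errgen$.
The competitor is then better on average by a fixed margin, while its expected validation error is worse by a fixed margin.

\section{On the limits of the bound}\label{sec:limits}

The gain from $N$ to $N^2$ rests on three conditions: the preprocessing ignores the responses, the signal is spread out, and the learner is stable.
Theorem~\ref{thm:lower}(b) shows that the first is needed, and Theorem~\ref{thm:lower}(a) with $s=1$ shows that the second is needed.

Both halves of the third condition are needed as well.
Let $p=N$, $\mu=\mathcal N(0,I)$, $\Gamma=0$ and $\sigma=1$, so that we may take $s=N$.
Let $\hatT(\x)=\hat u^T\x$, where $\hat u$ maximizes $\|Xu\|$ over a $\frac1{10}$-net of the unit sphere.
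Then $d\le N\log21$ and $\|X\hat u\|^2\ge0.8\|X\|^2$.
The learner $\hth\equiv1$ is Lipschitz but not odd, and the learner $\hth=\sign(y_1)$ is odd but not Lipschitz.
For either one, $\bias=\E\|X\hat u\|^2/N-1$.
This exceeds $2$ for large $N$, because $\|X\|^2/N\to4$.

Some practical situations remain outside our results.
We do not treat heavy-tailed covariates, trees, nearest neighbors, or the lasso without a ridge term.
Moreover, the bounds are stated on the scale where the largest variance of the covariates is at most one.
They are most informative when the response varies on that scale, and less so when a few directions carry nearly all the variance of the covariates.

\section{Conclusion}

We have determined how much protection cross-validation gains when preprocessing does not use the labels.
Within our model, the findings are as follows.
\begin{enumerate}
\item The worst-case bias of unsupervised preprocessing with description length $d$ has order $\sqrt{d/(Ns)}$. With access to the labels, the order is $\sqrt{d/N}$.
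\item For dense high-dimensional signals, any unsupervised transformation of $o(N^2)$ bits is asymptotically harmless. This includes every rule for selecting or clustering $O(N)$ features.
\item The threshold is sharp, and for penalized least squares it is the same for $K$-fold and leave-one-out cross-validation.
\item Below the threshold, selection among finitely many pipelines is asymptotically optimal. At the threshold, their ranking can be reversed.
\end{enumerate}
Refitting the preprocessing within each fold remains the safe default.
When that is impossible, the ratio $d/(Ns)$ indicates whether there is cause for concern.

\appendix
\section*{Appendix. Technical proofs}

We use the following standard facts. For (F2)--(F5), see \citet{BLM13} and \citet{Ver18}.
\begin{enumerate}
\item[(F1)] Inequality \eqref{eq:T2} holds with the same constant for $\mu^{\otimes k}$ under the Frobenius norm \citep{GL10}. It implies that $\E e^{t(f-\E f)}\le e^{t^2/2}$ for every real $1$-Lipschitz function $f$ and every $t$ \citep{BG99}. In particular, if $F$ is regular then $\mathrm{Cov}\,F(\x)\preceq I$, and the $L^j$ norm of $\theta^TF(\x)$ is at most $C_j\|\theta\|$.
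\item[(F2)] A real $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$, and exceeds its mean by $t\ell$ with probability at most $e^{-t^2/2}$.
\item[(F3)] If the increments of a centered process are sub-Gaussian, with variance proxies at most the increment variances of a centered Gaussian process, then its expected supremum is at most $C$ times that of the Gaussian process (Talagrand). If $e^d$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $t$, then their expected maximum is at least $ct\sqrt d$ (Sudakov).
\item[(F4)] A standard Gaussian $k\times j$ matrix $G$ satisfies $\E\|G\Gamma^{1/2}\|\le\sqrt{k\|\Gamma\|}+\sqrt{\tr\Gamma}$ for all $\Gamma\succeq0$. If $j\le k$, then $\E\sigma_{\min}(G)\ge\sqrt k-\sqrt j$ and $\E\|G^TG/k-I\|^2\le Cj/k$.
\item[(F5)] Let $\widehat\Sigma$ be the second moment matrix of $m$ independent standard Gaussian vectors. For $e^d\ge2$ fixed symmetric matrices $D_j$, Bernstein's inequality gives
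\[
 \E\max_j\big|\tr\{(\widehat\Sigma-I)D_j\}\big|\le C\Big(\max_j\|D_j\|_F\sqrt{d/m}+\max_j\|D_j\|\,d/m\Big).
\]
Likewise, the expected maximum of $e^d$ variables with law $\chi^2_k$ is at most $k+C(\sqrt{kd}+d)$.
\end{enumerate}

\section*{Proof of Theorem~\ref{thm:main}}

We start with three lemmas.

\begin{lemma}\label{lem:coupling}
Let $X\sim\mu^{\otimes k}$ be independent of a random element $Y$, and let $T$ be a function of $(X,Y)$ with at most $e^d$ values.
Using independent auxiliary randomness, one can construct $X'\sim\mu^{\otimes k}$, independent of $(Y,T)$, such that $\E(\|X-X'\|_F^2\mid Y)\le2d$.
\end{lemma}

\begin{proof}
Condition on $Y$ and let $\pi_t=\Pr(T=t\mid Y)$.
The law of $X$ given $T=t$ has density at most $1/\pi_t$ with respect to $\mu^{\otimes k}$.
By (F1), an optimal coupling of the two laws has squared cost at most $2\log(1/\pi_t)$.
Such couplings can be chosen measurably in $Y$ \citep[Corollary~5.22]{Vil09}, and we draw $X'$ from them.
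Its law given $(Y,T)$ is $\mu^{\otimes k}$, and the cost given $Y$ is at most $2\sum_t\pi_t\log(1/\pi_t)\le2d$.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $y\sim\mathcal N(0,V)$ and let $F$ be an odd, $\ell$-Lipschitz, vector-valued map.
Then $\E\|DF(y)\|^2\le\ell^2\|V\|\,\|D\|_F^2$ for every fixed matrix $D$.
\end{lemma}

\begin{proof}
Write $y=V^{1/2}g$ with $g$ standard Gaussian.
For a row $D_i$ of $D$, the function $D_iF(V^{1/2}g)$ is odd, so it has mean zero.
Its Lipschitz constant is at most $\ell\|V\|^{1/2}\|D_i\|$.
Apply (F2) and sum over the rows.
\end{proof}

\begin{lemma}\label{lem:norms}
Let $X\sim\mu^{\otimes k}$ with $k\le N$, and let $V=V(X)=\Phi(X)\Gamma\Phi(X)^T+\sigma^2I$ be the covariance of the responses given $X$.
For $t>0$, each of $\sqrt{s\|V\|}$ and $\sqrt{\tr V}$ exceeds $C\sqrt N+t$ with probability at most $e^{-t^2/2}$.
The probability that $\|X\|$ exceeds $C(\sqrt k+\sqrt p)+t$ obeys the same bound.
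In particular, $\E\|V\|\le CN/s$.
\end{lemma}

\begin{proof}
For any matrix $D$, the function $X\mapsto\langle\Phi(X),D\rangle$ is $\|D\|_F$-Lipschitz.
By (F1) and (F3), the process $u^T\{\Phi(X)-\E\Phi(X)\}\Gamma^{1/2}w$, indexed by unit vectors $u$ and $w$, can be compared with $u^TG\Gamma^{1/2}w$.
Since $\|\E\Phi(X)\|\le\sqrt k$, (F4) gives
\[
  \E\|\Phi(X)\Gamma^{1/2}\|\le C\big(\sqrt{k\|\Gamma\|}+\sqrt{\tr\Gamma}\big)\le C\sqrt{N/s}.
\]
Also $\E\|\Phi(X)\Gamma^{1/2}\|_F^2\le2k$ by (F1).
Both norms are $s^{-1/2}$-Lipschitz functions of $X$, so the tail bounds follow from (F1), using $\sigma\le1$ and $1\le s\le N$.
For $\|X\|$, repeat the argument with $\Phi$ and $\Gamma$ equal to the identity.
\end{proof}

Apply Lemma~\ref{lem:coupling} to $\Xval$, with $Y=\Xtr$ and $T=\hatT$.
Call the rows of the resulting matrix $\x_i'$, and set $y_i'=\beta^T\Phi(\x_i')+\sigma\epsilon_i$ with the original noise variables.
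The pair $(\beta,\epsilon)$ is independent of the $\sigma$-field $\cG$ generated by $X$ and $X'$, and $\hatT$ is $\cG$-measurable.
This is where we use the assumption that $\hatT$ is unsupervised.
It follows that $X'$, $(\Xtr,\hatT)$, $\beta$, the training noise and the validation noise are mutually independent, which proves (a).

For (b), let $V=V(\Xtr)$ and $D=\hatT(\Xval)-\hatT(X')$.
Both $D$ and $\Phi(\Xval)-\Phi(X')$ are $\cG$-measurable and have Frobenius norm at most $\|\Xval-X'\|_F$.
Given $\cG$, we have $\beta\sim\mathcal N(0,\Gamma)$ and $\ytr\sim\mathcal N(0,V)$.
On the $\cG$-measurable event $\cE$, the vector $\hth$ is an odd and $(L/\sqrt n)$-Lipschitz function of $\ytr$.
Two applications of Lemma~\ref{lem:spread} give
\begin{align}\label{eq:conditional}
  \E(\Delta^2\one_\cE\mid\cG)\le\frac{\|\Xval-X'\|_F^2}{m}\bigg(\frac1s+\frac{L^2\|V\|}{n}\bigg).
\end{align}
The second factor is a function of $\Xtr$, and the first has expectation at most $2d/m$ given $\Xtr$.
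Lemma~\ref{lem:norms} and $n\ge N/2$ now yield \eqref{eq:main}.

To verify Remark~\ref{rem:exceptional}, write $\beta=\Gamma^{1/2}g$.
For fixed $X$, $X'$ and $\epsilon$, the function $g\mapsto\Delta\one_\cE$ has squared Lipschitz constant at most the right-hand side of \eqref{eq:conditional}.
By the inequalities of Minkowski and Jensen, both the Lipschitz constant and the mean of $g\mapsto\{\E(\Delta^2\one_\cE\mid g)\}^{1/2}$ are at most the square root of the right-hand side of \eqref{eq:main}.
The claim follows from (F2). \qed

\section*{Proof of Corollary~\ref{cor:bias}}

Let $\errval'$ be the error of the fitted pipeline on the observations of Theorem~\ref{thm:main}.
Condition on $\beta$, $\hatT$ and the training set.
Then $\errval'$ is an average of $m$ i.i.d.\ terms with mean $\errgen$.
By (F1), each term has $L^2$ norm at most $C(1+\|\beta\|^2+\|\hth\|^2)$.
Oddness gives $\hth(Z,0)=0$, so $\E\|\hth\|^2\le L^2\E y_1^2\le3L^2$. Therefore
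\[
  \E\,\errval'=\E\,\errgen\le C(1+L^2),\qquad \E|\errval'-\errgen|\le C(1+L^2)/\sqrt m .
\]
By the triangle inequality, $|\sqrt{\errval}-\sqrt{\errval'}|\le\sqrt2\Delta$.
Hence $|\errval-\errval'|\le2\Delta\sqrt{2\errval'}+2\Delta^2$.
By the Cauchy--Schwarz inequality and \eqref{eq:main}, this has expectation at most $C(1+L^2)\delta$. \qed

\section*{Proof of Theorem~\ref{thm:lower}}

Let $\alpha\le1/4$ be a small constant, to be chosen in terms of $K$, and put $q=\lfloor\alpha N\rfloor$ and $c=\alpha/64$.
The assumption $1\le s\le cN$ gives $q\ge\alpha N/2$, $s\le q/2$ and $p=s+q\le2\alpha N\le n$.
Write $X=(A,B)$, where $A$ has $s$ columns.
Let $\Ctr$ and $\Cval$ be the second moment matrices of the two parts of the sample, and let $\Omega=\Ctr-I$.
We assume that $\sigma=0$ until the last step.

\paragraph{Step 1: a common form for the two rules.}
Let $J=(I_s,0)^T$. The matrix $T=T_U$ satisfies $TT^T=I$.
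The error vector $T^T\hth-J\beta$ equals $M_U\beta$, where
\[
  M_U=T^T(T\Ctr T^T+I)^{-1}T\Ctr J-J .
\]
Replacing $\Ctr$ by $I$ gives $M_U^\circ=\frac12T^TTJ-J=(-\frac34I,\frac14U)^T$, whose norm is $\sqrt{10}/4$.
Direct substitution shows that
\begin{align}\label{eq:Mdiff}
  M_U-M_U^\circ=-T^T(T\Ctr T^T+I)^{-1}T\,\Omega M_U^\circ,
  \qquad\text{so}\qquad \|M_U-M_U^\circ\|\le\|\Omega\| .
\end{align}
For a fixed $s\times k$ matrix $Q$ with orthonormal columns, define
\[
  \hatU=\argmax_{U\in\cU}\langle AQ,BU^TQ\rangle,\qquad
  \mathsf B(Q)=\frac1k\,\E\tr\big\{Q^TM_{\hatU}^T(\Cval-I)M_{\hatU}Q\big\}.
\]
Averaging over $\beta$ shows that the unsupervised rule has bias $\mathsf B(I_s)$.
For the supervised rule we have $\hat\beta=\beta$ almost surely.
The norm and direction of $\beta$ are independent and $\E\|\beta\|^2=1$, so its bias is $\E\,\mathsf B(\beta/\|\beta\|)$.
The two cases thus correspond to $k=s$ and $k=1$.
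In both, $d\le cNk\le kq/32$. We write $\delta_k=\sqrt{d/(Nk)}\le\sqrt\alpha$.

\paragraph{Step 2: choice of the list.}
Call $\cU$ \emph{separated} for $Q$ if $\|(U-U')^TQ\|_F^2\ge k$ for all pairs of its members.
Draw the members independently from the uniform distribution.
Then $U^TQ$ and $U'^TQ$ are independent uniform $k$-frames in $\R^q$, with columns $u_j$ and $u_j'$.
Given $U'$ and $u_1,\ldots,u_{j-1}$, the vector $u_j$ is uniform on the sphere of a subspace of dimension at least $q/2$.
The conditional mean of $\exp(t\langle u_j,u_j'\rangle)$ is therefore at most $\exp(t^2/q)$. Taking $t=q/4$ gives
\[
  \Pr\big\{\|(U-U')^TQ\|_F^2<k\big\}=\Pr\Big\{\sum_j\langle u_j,u_j'\rangle>k/2\Big\}\le e^{-kq/16}.
\]
There are at most $e^{2d}/2$ pairs, so $\cU$ is separated for $Q$ with probability at least $1/2$.
In case (a), fix a list that is separated for $I_s$.
In case (b), use Fubini's theorem to fix a list that is separated for $\beta/\|\beta\|$ with probability at least $1/2$ over $\beta$.

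\paragraph{Step 3: the main term.}
Let $\mathsf B^\circ(Q)$ be defined as $\mathsf B(Q)$, with $M^\circ$ in place of $M$.
The matrix $M^\circ_{\hatU}$ is a symmetric function of the $N$ rows.
We may therefore replace $\Cval$ by $X^TX/N$ without changing the expectation. Since $\E\|AQ\|_F^2=Nk$, this gives
\begin{align}\label{eq:oracle}
  \mathsf B^\circ(Q)=\frac1{16}\bigg(\frac{\E\|B\hatU^TQ\|_F^2}{Nk}-1\bigg)-\frac{3}{8Nk}\,\E\max_{U\in\cU}\langle AQ,BU^TQ\rangle .
\end{align}
Given $A$, the variables in the maximum are centered and jointly Gaussian, so its expectation is nonnegative.
If $\cU$ is separated for $Q$, their $L^2$ distances are at least $\sqrt k\,\sigma_{\min}(AQ)$.
By (F3) and (F4), the subtracted term in \eqref{eq:oracle} is then at least $c_1\delta_k$, for an absolute constant $c_1>0$.

Next, let $\Pi$ be the projection onto the column space of $AQ$.
Given $A$, the choice $\hatU$ depends only on $\Pi B$, which is independent of $(I-\Pi)B$.
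Hence $\E\|(I-\Pi)B\hatU^TQ\|_F^2=(N-k)k$.
For each fixed $U$ we have $\|\Pi BU^TQ\|_F^2\sim\chi^2_{k^2}$.
By (F5), the first term of \eqref{eq:oracle} is at most $C(k\sqrt d+d)/(Nk)\le C\sqrt\alpha\,\delta_k$. Thus
\begin{align}\label{eq:oraclebound}
  \mathsf B^\circ(Q)\le\big(-c_1\one\{\cU\text{ is separated for }Q\}+C\sqrt\alpha\big)\delta_k .
\end{align}

\paragraph{Step 4: the remainder.}
The matrices $D_U=M_UQQ^TM_U^T-M_U^\circ QQ^T(M_U^\circ)^T$ depend only on $\Xtr$ and have rank at most $2k$.
By \eqref{eq:Mdiff}, their norms are at most $\|\Omega\|(2+\|\Omega\|)$, which has expectation at most $C\sqrt\alpha$ by (F4).
Applying (F5) given $\Xtr$, we obtain
\[
  |\mathsf B(Q)-\mathsf B^\circ(Q)|\le C\sqrt\alpha\bigg(\sqrt{\frac{d}{mk}}+\frac{d}{mk}\bigg)\le CK\sqrt\alpha\,\delta_k .
\]
If $\sigma>0$ in case (a), the error vector gains the term $\sigma T^T(Z^TZ+nI)^{-1}Z^T\epsilon_{\rm tr}$.
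Given $X$, this term is centered and independent of $\beta$.
For each $U$, its covariance is a function of $\Xtr$ with rank at most $s$ and norm at most $1/(4n)$.
By (F5), it changes the bias by at most $CK(s/n)\delta_s\le CK\alpha\delta_s$.
The validation noise adds $\sigma^2$ to both expected errors.

In both cases we conclude that $\bias\le(-c_1/2+CK\sqrt\alpha)\delta_k$, which is at most $-c\delta_k$ for small enough $\alpha$.
Finally, for $\sigma=0$ and small $\alpha$, case (a) has $\E\,\errgen\le\E(\sqrt{10}/4+\|\Omega\|)^2<1$, as used in Section~\ref{sec:selection}. \qed

\section*{Proof of Theorem~\ref{thm:loo}}

In this proof, constants may depend on $\gamma$ and $\lambda$.
Note that $\omega^2\ge(\log2)/N^2$, so $\omega\to0$ forces $N\to\infty$.
Let $\tilT$ be a nearest point of $\cT$ to $\hatT$.
Lemma~\ref{lem:coupling}, applied to all of $X$, gives $X'\sim\mu^{\otimes N}$ that is independent of $\tilT$ and satisfies $\E\|X-X'\|_F^2\le2d$.
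As before, $(\beta,\epsilon)$ is independent of the $\sigma$-field $\cG$ generated by $X$ and $X'$. Put
\[
  Z=X\hatT^T,\qquad Z'=X'\tilT^T,\qquad y'=\Phi(X')\beta+\sigma\epsilon .
\]
Given $\tilT$ and $\beta$, the rows of $(Z',y')$ are i.i.d.
Let $r=y-Z\hth$, and let $\rho$ be the vector of cross-validation residuals, so that $\rho_F=y_F-Z_F\hth^F$ and $\errcv=\|\rho\|^2/N$.
We write $\theta'$, $\theta'^F$, $r'$ and $\rho'$ for the same objects computed from $(Z',y')$.

We use two elementary facts.
First, $\|\hth^F\|^2\le\|y\|^2/(4N\lambda)$ by Proposition~\ref{prop:stable}, and likewise for $\theta'^F$.
Hence the norms of all coefficient vectors, and by (F1) all the $\rho_i'$, have bounded moments of every order.
Second, if $y_F$ is replaced by $Z_F\hth^F$, then the fit on all the rows equals $\hth^F$, because the added loss is nonnegative and vanishes there.
This is the leave-out identity of \citet{CW79}.

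\paragraph{Step 1: the two fits are close.}
Let $V'=V(X')$ and define
\[
  W=1+\frac{\|X\|^2+\|X'\|^2+s\|V'\|+\tr V'}{N},\qquad
  \Xi^2=\frac{\|X-X'\|_F^2}{Ns}+\eta^2 .
\]
By Lemma~\ref{lem:norms}, $W$ has bounded moments, and for some constant $W_0$ the event $\cE_0=\{W\le W_0\}$ has probability at least $1-4e^{-N/2}$.
Outside $\cE_0$ we use the Cauchy--Schwarz inequality and $\|X-X'\|_F^2\le2pNW$. For each fixed $j$, this gives
\begin{align}\label{eq:trunc}
  \E(W^j\Xi^2)\le C_j\big(\omega^2+Ne^{-N/4}\big)\le C_j'\,\omega^2 .
\end{align}
We have $Z-Z'=(X-X')\tilT^T+X(\hatT-\tilT)^T$.
The first term has Frobenius norm at most $\|X-X'\|_F$, and the second has operator norm at most $\eta\|X\|$.
Let $u$ be an odd $\ell$-Lipschitz function of $y'$.
Using Lemma~\ref{lem:spread} for the first term and $\|u\|\le\ell\|y'\|$ for the second, we get the first of the bounds
\begin{align}\label{eq:action}
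  \E\big(\|(Z-Z')u\|^2\mid\cG\big)\le2\ell^2N^2W^2\Xi^2,\qquad
  \E\big(\|y-y'\|^2\mid\cG\big)\le N\Xi^2 .
\end{align}
The second follows from $\|\Gamma\|\le1/s$. The first also holds with $(Z-Z')^T$ in place of $Z-Z'$.

The two optimality conditions give $N\lambda\|\hth-\theta'\|^2\le\langle Z^Tr-Z'^Tr',\hth-\theta'\rangle$.
Substituting $Z(\hth-\theta')=(y-y')-(r-r')-(Z-Z')\theta'$, we find that
\[
  N\lambda\|\hth-\theta'\|^2+\|r-r'\|^2\le\langle r-r',\,y-y'-(Z-Z')\theta'\rangle+\langle(Z-Z')^Tr',\,\hth-\theta'\rangle .
\]
By the Cauchy--Schwarz inequality, the left-hand side is at most
\[
  \|y-y'-(Z-Z')\theta'\|^2+\|(Z-Z')^Tr'\|^2/(N\lambda).
\]
Apply \eqref{eq:action} to $u=\theta'$, with $\ell^2=1/(4N\lambda)$, and to $u=r'$, with $\ell=1$.
The same argument works after deleting the rows in any fixed set $F$. By \eqref{eq:trunc},
\begin{align}\label{eq:close}
  \E\|r-r'\|^2\le CN\omega^2,\qquad \E\|\hth^F-\theta'^F\|^2\le C\omega^2 .
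\end{align}
The square roots of $R(\hatT,\hth^F)$ and $R(\tilT,\theta'^F)$ differ by at most $\|\hth^F-\theta'^F\|+\eta\|\theta'^F\|$, and both risks have bounded expectation.
Hence, for every $F$ including the empty set,
\begin{align}\label{eq:risks}
  \E\big|R(\hatT,\hth^F)-R(\tilT,\theta'^F)\big|\le C\omega .
\end{align}

\paragraph{Step 2: proof of (a).}
For each fold,
\[
  \rho_F-\rho_F'=(y-y')_F-Z_F(\hth^F-\theta'^F)-(Z-Z')_F\,\theta'^F .
\]
By \eqref{eq:trunc}--\eqref{eq:close} and $\|Z\|^2\le NW$, each term has norm $O_P(\omega\sqrt N)$.
Moreover, $\|\rho_F'\|^2/m$ is an ordinary holdout error, so it differs from $R(\tilT,\theta'^F)$ by $O_P(m^{-1/2})$.
Together with \eqref{eq:risks}, this proves (a).

\paragraph{Step 3: the leave-one-out residuals are close.}
Let $K=N$ and $\sigma>0$, and write $\hth^i$ for the fit without observation $i$.
Hold everything fixed except $t=\sigma\epsilon_i$, and regard $r_i$ and $r_i'$ as functions $\psi(t)$ and $\tilde\psi(t)$.
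Apply \eqref{eq:mono} to a change $\Delta t$ in the $i$th response.
Since $|z_i^T\Delta\theta|\le\|z_i\|\|\Delta\theta\|$, it gives $0\le z_i^T\Delta\theta/\Delta t\le\|z_i\|^2/(\|z_i\|^2+N\lambda)$.
Thus all difference quotients of $\psi$ lie between $\{1+\|z_i\|^2/(N\lambda)\}^{-1}$ and $1$.
By the leave-out identity, $\psi$ vanishes at $t_i=z_i^T\hth^i-\beta^T\Phi(\x_i)$.
This point does not depend on $\epsilon_i$, and $\rho_i=\sigma\epsilon_i-t_i$. Consequently,
\begin{align}\label{eq:slopes}
  |r_i|\le|\rho_i|\le\{1+\|z_i\|^2/(N\lambda)\}\,|r_i| .
\end{align}
The same holds for $\tilde\psi$ and its zero $t_i'$, and we have $\rho_i-\rho_i'=t_i'-t_i$.
On $\cE_0$, the factor in braces and its primed counterpart are at most $\Lambda=1+W_0/\lambda$.

Fix $0<\kappa\le1$ and $\tau>0$, and let $\mathcal B_i=\cE_0\cap\{|t_i-t_i'|>\kappa\}$.
Between their zeros, $\psi$ and $\tilde\psi$ have opposite signs, so on $\cE_0$ we have $|\psi(t)-\tilde\psi(t)|\ge|t-t_i'|/\Lambda$ there.
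On $\mathcal B_i\cap\{|t_i'|\le\tau\}$, we integrate over the interval of length $\kappa$ that starts at $t_i'$ and points toward $t_i$. This gives
\[
  \E_{\epsilon_i}(r_i-r_i')^2\ge\frac{\kappa^3\varphi_\sigma(\tau+1)}{3\Lambda^2}=:c(\kappa,\tau),
\]
where $\varphi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density.
Using \eqref{eq:close} and $\E t_i'^2\le C$, we obtain
\[
  \frac1N\sum_i\Pr(\mathcal B_i)\le\frac{C}{\tau^2}+\frac{C\omega^2}{c(\kappa,\tau)} .
\]
On $\cE_0$, \eqref{eq:slopes} implies that $(\rho_i-\rho_i')^2\le C\{(r_i-r_i')^2+\rho_i'^2\}$.
We use this bound on $\mathcal B_i$, and the bound $\kappa^2$ on the rest of $\cE_0$.
Since $\E\rho_i'^4\le C$, the Cauchy--Schwarz inequality gives
\[
  \frac1N\E\big(\|\rho-\rho'\|^2\one_{\cE_0}\big)\le\kappa^2+C\omega^2+C\bigg\{\frac1{\tau^2}+\frac{\omega^2}{c(\kappa,\tau)}\bigg\}^{1/2}.
\]
Let $\omega\to0$, and then let $\tau\to\infty$ and $\kappa\to0$.
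It follows that $\|\rho-\rho'\|^2/N\to0$ in probability.

\paragraph{Step 4: proof of (b).}
It remains to treat the primed sample, for which we use the usual stability argument \citep[cf.][]{BE02}.
For $j\notin F$, the leave-out identity and Proposition~\ref{prop:stable} give
\[
  \|\theta'^F-\theta'^{F\cup\{j\}}\|\le|y_j'-z_j'^T\theta'^{F\cup\{j\}}|/\sqrt{4N\lambda},
\]
which is $O(N^{-1/2})$ in every $L^k$ norm.
Let $\zeta_i=\rho_i'^2-R(\tilT,\theta'^i)$, and for $j\ne i$ let $\zeta_{ij}$ be the same quantity with $\theta'^{\{i,j\}}$ in place of $\theta'^i$.
Given $(\tilT,\beta)$, observation $i$ is independent of both vectors.
By (F1) and H\"older's inequality, $\E\zeta_i^2\le C$ and $\E(\zeta_i-\zeta_{ij})^2\le C/N$.

The variable $\zeta_j$ has mean zero given $(\tilT,\beta)$ and the other primed observations, while $\zeta_{ij}$ does not involve observation $j$.
Therefore $|\E\zeta_i\zeta_j|=|\E(\zeta_i-\zeta_{ij})\zeta_j|\le CN^{-1/2}$, and $N^{-1}\sum_i\zeta_i\to0$ in $L^2$.
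Also $\E|R(\tilT,\theta'^i)-R(\tilT,\theta')|\le CN^{-1/2}$.
Hence $\|\rho'\|^2/N-R(\tilT,\theta')\to0$ in probability.
Step 3 and \eqref{eq:risks} complete the proof of (b).

\paragraph{Step 5: proof of (c).}
For ridge regression, $r=Gy$ with $G=\{I+ZZ^T/(N\lambda)\}^{-1}$.
Let $P(G)$ be the block-diagonal part of $G$ determined by the folds.
The leave-out identity gives $r_F=G_{FF}\rho_F$, that is, $\rho=H(Z)y$ with $H(Z)=P(G)^{-1}G$.
If $\|Z\|^2\le NW$, then $G$ and $P(G)$ lie between $I/(CW)$ and $I$, so $\|H(Z)\|\le CW$.
The map $P$ is a contraction in both the operator and Frobenius norms.
For two such designs, the identity $G_1^{-1}-G_2^{-1}=G_1^{-1}(G_2-G_1)G_2^{-1}$, applied to both inverses in the definition of $H$, gives
\[
  \|H(Z_1)-H(Z_2)\|_*\le CW^{5/2}\|Z_1-Z_2\|_*/\sqrt N ,
\]
where $\|\cdot\|_*$ is either norm.
Passing through the design $X\tilT^T$, we write $H(Z)-H(Z')$ as the sum of a matrix of operator norm at most $CW^3\eta$ and a matrix of Frobenius norm at most $CW^{5/2}\|X-X'\|_F/\sqrt N$.
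Since $\rho-\rho'=H(Z)(y-y')+\{H(Z)-H(Z')\}y'$, it follows that
\[
  \E\big(\|\rho-\rho'\|^2\mid\cG\big)\le CNW^7\Xi^2 .
\]
By \eqref{eq:trunc}, $\E\|\rho-\rho'\|^2\le CN\omega^2$, and so $\E\big|\errcv-\|\rho'\|^2/N\big|\le C\omega$.
The expectation of $\|\rho'\|^2/N$ is exactly $K^{-1}\sum_F\E R(\tilT,\theta'^F)$.
Now apply \eqref{eq:risks}. \qed

\section*{Proof of Proposition~\ref{prop:loolower}}

We use the notation of the proof of Theorem~\ref{thm:lower}, with $c=\alpha/64$, $e^d=\lfloor e^{cNs}\rfloor$ and a list that is separated for $I_s$.
For large $N$ we have $\alpha/128\le\delta_s^2\le\alpha$.
The vector $\hth$ minimizes $\|y-Z\theta\|^2/N+\|\theta\|^2$, while $\theta^\circ=\frac12\hatT J\beta$ minimizes $R(\hatT,\theta)+\|\theta\|^2$. Hence
\[
  \|r\|^2/N-R(\hatT,\hth)\le\|y-Z\theta^\circ\|^2/N-R(\hatT,\theta^\circ),
\]
and the right-hand side has expectation $\mathsf B^\circ(I_s)$.
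Let $\xi=\max_i\|\x_i\|^2/N$, whose $L^4$ norm is at most $C(p+\log N)/N$ by (F2).
By \eqref{eq:slopes}, which holds for every $\sigma$, and $\|r\|\le\|y\|$,
\[
  \E\big(\errloo-\|r\|^2/N\big)\le\E\big\{(2\xi+\xi^2)\|y\|^2/N\big\}\le C\alpha
\]
for large $N$.
By \eqref{eq:oraclebound}, $\E\{\errloo-R(\hatT,\hth)\}\le-c_1\sqrt{\alpha/128}+C\alpha$.
This is at most $-c$ for small enough $\alpha$. \qed

\section*{Proof of Proposition~\ref{prop:ext}}

We keep the notation $X'$, $\cG$, $D$ and $V$ of the proof of Theorem~\ref{thm:main}.
In each case, $y_i'$ is generated from $\x_i'$ with the original $\beta$ and $\epsilon_i$, so the independence claim is unchanged.
Let $\clip$ denote coordinatewise truncation to $[-1,1]$, and let $0<t\le1$.
In (a) and (b) we approximate $\hth$, on $\cE$, by a vector $\theta_0$ to which Lemma~\ref{lem:spread} applies, and use
\begin{align}\label{eq:split}
  \|D\hth\|^2\le2\|D\theta_0\|^2+2(\|\Xval\|+\|X'\|)^2\,\|\hth-\theta_0\|^2 .
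\end{align}
This holds because $\hatT$ is a linear contraction.
Each of $\Xval$ and $X'$ is independent of $\Xtr$, so by Lemma~\ref{lem:norms} the factor $(\|\Xval\|+\|X'\|)^2$ has expectation at most $Cm$ given $\Xtr$.

\paragraph{Case (a):}
For the given design, extend $\hth$ from $\{\pm1\}^n$ to $\R^n$ with the same Lipschitz constant, by Kirszbraun's theorem, and take the odd part of the extension.
Let $v=\Xtr\beta+\sigma\epsilon_{\rm tr}$ and $\theta_0=\hth\{Z,\clip(v/t)\}$.
This is an odd function of $v$ with Lipschitz constant $L/(t\sqrt n)$.
Since $\Pr(|v_i|<t\mid\cG)\le t/\sigma$, we also have $\E(\|\hth-\theta_0\|^2\mid\cG)\le L^2t/\sigma$.
Arguing as in \eqref{eq:conditional}, we get from \eqref{eq:split} that
\begin{align}\label{eq:smooth}
  \E\big(\|D\hth\|^2\one_\cE\big)/m\le CL^2(\delta^2/t^2+t).
\end{align}
Take $t=\delta^{2/3}$.
For the labels, $\Pr(y_i\ne y_i')\le\E|\beta^T(\x_i-\x_i')|/\sigma$, and the average of this bound over $i$ is at most $\sqrt2\,\delta/\sigma$.

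\paragraph{Case (b):}
Let $\Gamma=\mathrm{diag}(\bar\beta_j^2)$ and write $\beta=\Gamma^{1/2}\sign(g)$ with $g$ standard Gaussian.
The covariance of $\beta$ is $\Gamma$, so the bound for the responses is unchanged.
Let $\theta_0=\hth\{Z,\Xtr\Gamma^{1/2}\clip(g/t)+\sigma\epsilon_{\rm tr}\}$.
This is an odd function of $(g,\epsilon_{\rm tr})$ with Lipschitz constant at most $L\|V\|^{1/2}/(t\sqrt n)$.
The coordinates of $\sign(g)-\clip(g/t)$ are independent and centered, with variance at most $t$.
Thus $\E(\|\hth-\theta_0\|^2\mid\cG)\le L^2t\,\tr V/n$, and \eqref{eq:smooth} follows again.

\paragraph{Case (c):}
By the inequality of \citet{Mar86}, a law $\nu$ and a product law $\nu_0$ on $k$ coordinates can be coupled so that the expected number of differing coordinates is at most $\{k\,\mathrm{KL}(\nu\|\nu_0)/2\}^{1/2}$.
Use this in place of (F1) in the proof of Lemma~\ref{lem:coupling}, for the $mp$ independent variables that generate $\Xval$.
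By Jensen's inequality, $\E(\|\Xval-X'\|_F^2\mid\Xtr)\le4\sqrt{mpd/2}$.
The norm bound for matrices with independent bounded centered entries \citep[Theorem~4.4.5]{Ver18} gives $\E\|\Xtr\|^2\le C(n+p)$, so $\E\|V\|\le CN/s$.
Substituting these two estimates into \eqref{eq:conditional} completes the proof. \qed

\end{document}
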